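# Adversarial Sketching with Many Parties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial sketch model of Mironov, Naor and Segev, isolated parties with no common secret compress sets chosen by a computationally unbounded adversary. Two parties can test whether sets of size $K$ are equal using sketches of about $\sqrt K$ bits. We ask what becomes of this square root when the data is split among $m$ parties.

For subsets of a $K$-element universe, classical sketches and error $1/3$, we show that testing whether the symmetric difference of $m$ sets is empty takes sketches of $\Theta(K^{1-1/m})$ bits, with constants independent of $m$. Three parties need $K^{2/3}$ bits, and $\log K$ parties need $\Omega(K)$. We also determine the dependence on the error probability down to $2^{-K/4}$.

The lower bound extends to every total Boolean function of the symmetric difference: if deterministic sketches for it need $d$ bits, then adversarial sketches need $\Omega(d^{1-1/m})$ bits. With at least $\log K$ parties, deterministic linear sketches are optimal up to a constant factor, even for promise problems about the symmetric difference.

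## 1 Introduction

Large data sets are often recorded in many places. Suppose that each of $m$ gateways logs the packets that enter or leave a network through it, and that every packet should be logged by exactly two gateways. A basic audit checks that the symmetric difference $S_1\triangle\cdots\triangle S_m$ of the logs is empty, meaning that every element occurs an even number of times. With a shared secret random string, two bits per gateway suffice: all gateways compute the same two random parities.

**The adversarial sketch model.** Mironov, Naor and Segev [14] studied such tasks when no shared secret is available. Each party maintains a sketch under adversarial insertions and deletions, and the parties communicate only after the inputs are fixed. For two parties and sets of size $K$, they gave an equality test with sketches of about $\sqrt K$ bits and poly-logarithmic update time. The size is essentially optimal, since for two parties private coins save at most a square root over deterministic sketches [3, 16].

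**The number of parties.** A footnote in [14] observes that the model extends to more parties. One might expect the bounds to extend as well, and testing whether $m$ sets are *all equal* does reduce to pairwise comparisons. The audit above is different. If its inputs are uniform subject to passing the audit, then any $m-1$ of them are independent, so a useful check must involve every party. This leads to our question:

*How does the cost of having no shared secret grow with the number of parties among which the data is split?*

### 1.1 Our Contributions

All sketches are classical, and all implicit constants are absolute. The lower bounds place no restriction on update time, communication or computation.

**Emptiness testing.** Our first theorem gives the optimal sketch size for every number of parties.

**Theorem 1.1.** *Let $m\ge2$ and $2^{-K/4}\le\delta\le1/3$. Consider testing whether $S_1\triangle\cdots\triangle S_m=\emptyset$, for $S_j\subseteq[K]$, with error $\delta$ in the adversarial sketch model.*

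1. *If party $j$ uses sketches of $s_j\ge1$ bits, then $s_1s_2\cdots s_m\ge c^mK^{m-1}\log(1/\delta)$ for an absolute constant $c>0$.*
2. *There is a protocol with sketches of $O\big(K^{1-1/m}\log^{1/m}(1/\delta)\big)$ bits.*

*The optimal size of the largest sketch is therefore $\Theta\big(K^{1-1/m}\log^{1/m}(1/\delta)\big)$.*

The incremental encoding of [14] makes the protocol efficient, also over a large universe.

**Theorem 1.2.** *For $m\ge2$, $0<\delta\le1/3$ and sets of size at most $K$ from a universe of size $N$, there is an explicit emptiness test with the following properties:*

1. *Perfect completeness, and soundness error at most $\delta$.*
2. *Sketches of size $(mK)^{1-1/m}\log^{1/m}(1/\delta)\cdot\mathrm{polylog}(N)$.*
3. *Update time $\mathrm{polylog}(N)$, and communication $\log(1/\delta)\cdot\mathrm{polylog}(N)$ per party.*

**Arbitrary functions of the symmetric difference.** Identify subsets of $[K]$ with vectors in $\mathbb F_2^K$. For a possibly partial Boolean function $f$ on $\mathbb F_2^K$, let $\dim(f)$ be the least number of parities of $v$ that determine $f(v)$ wherever it is defined. Each party can store these parities of its own set, so $\dim(f)$ bits suffice deterministically. For total $f$ they are also necessary, since a deterministic sketch must separate $x$ from $x'$ unless $x+x'$ is a period of $f$.

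**Theorem 1.3.** *Suppose that $m$ parties compute $f(S_1\triangle\cdots\triangle S_m)$, for $S_j\subseteq[K]$, with error $1/3$ and sketches of $s\ge1$ bits.*

1. *If $f$ is total and $m\ge2$, then $s=\Omega\big(\dim(f)^{1-1/m}\big)$.*
2. *If $f$ is partial and $m\ge3$, then $s=\Omega\big(\dim(f)^{1-1/(m-1)}\big)$.*

The first item is tight by Theorem 1.1. For $m\ge\log K$, both items give $s=\Omega(\dim(f))$. Mironov, Naor and Segev asked which functions have sublinear adversarial sketches. For functions of the symmetric difference and this many parties, they are exactly the functions with sublinear deterministic linear sketches.

### 1.2 Related Work

Our lower bounds hold in the private-coin simultaneous message model. For two parties, equality costs $\Theta(\sqrt K)$ there [1, 3, 16], and the case $m=2$ of Theorem 1.3(1) follows from Babai and Kimmel [3]. Fischer, Oshman and Zwick [7] extended the square-root bound to many parties, and showed that it is tight for general functions. To our knowledge, the square root was the best lower bound available for emptiness testing and for Theorem 1.3(1), for every $m$.

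The closest work is that of Montealegre, Rapaport and Valenzuela [15], who study emptiness testing under the name XOR Equality. For $m\ge8$ they prove a lower bound of $\Omega(\min\{K/m,m\})$, which never exceeds $\sqrt K$. They obtain the exponent $1-1/m$ for a relation whose output is a coordinate together with all parties' bits there, for protocols that may abort but never err. Gavinsky, Ito and Wang [8] proved an $\Omega(K^{1-2/m})$ bound for the promise problem of distinguishing small from large symmetric differences. The bounds of [8, 15] also hold for quantum messages, which we do not treat.

Hosseini, Lovett and Yaroslavtsev [12] convert public-coin protocols with many parties into *randomized* linear sketches. Theorem 1.3 converts private-coin protocols into *deterministic* ones.

**Additive combinatorics.** We need to know that sums of independent high-entropy variables are nearly invariant under a large subspace. This is the subject of almost-periodicity [5], recently improved by Fei [6] and by Hosseini, Kelley and Lovett [11]. Those bounds give codimension at least quadratic in the missing entropy, which is too large for our purposes. We prove the estimate we need from the entropic Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10]. Its first step adapts an induction of Cohen and Zakharov [4] from low-entropy to high-entropy variables.

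### 1.3 Overview of Our Techniques

**A relaxation: sampling a codeword.** Suppose that each party stores a private random $s/K$ fraction of a linear encoding of its set. About $K(s/K)^m$ positions are stored by everyone, and this exceeds one when $s\approx K^{1-1/m}$. The protocols follow this calculation.

**General sketches.** For the lower bound we must show that arbitrary sketches lose information at the same rate. Information about a random set is called *spread* if it is not concentrated on few parities. By fixing $h$ parities, the adversary can ensure that an $s$-bit sketch carries at most $s/h$ bits of information per remaining parity. We show that adding such a sketched set multiplies the information about the sum by $O(s/h)$. Hence the first $m-1$ sketches say very little about the sum of their sets.

**The last party.** The adversary privately simulates the last party several times, and replaces its set by another set consistent with the simulated sketches. The real sketches barely notice the replacement, but the symmetric difference is shifted by a vector of high entropy. This defeats an emptiness test. For a general total function, a Fourier argument turns these approximate periods into exact ones.

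### 1.4 Paper Organization

Section 2 defines the model. Section 3 states the contraction theorem and constructs the adversary. Section 4 treats emptiness testing, and Section 5 treats general functions. Section 6 proves the contraction theorem, and Section 7 lists open problems.

## 2 The Multi-Party Adversarial Sketch Model

**Sketch phase.** Each party receives a sequence of insertions and deletions that defines its set. The parties have independent private coins and do not communicate. The adversary knows the protocol but does not see the coins.

**Interaction phase.** The parties compute the output from their sketches. The error bound must hold for every choice of valid inputs.

In the lower bounds the adversary only inserts elements, in increasing order. Party $j$ may keep its finitely many coins free of charge, in addition to $s_j$ bits of memory, and "sketch" refers to both. In the protocols, stored coins count toward the size.

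Logarithms are binary. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and divergence. By Pinsker's inequality, statistical distance is at most $\sqrt{\mathrm{KL}/2}$.

## 3 Adding Sketched Sets

### 3.1 Sources and Contraction

Let $G$ be a finite vector space over $\mathbb F_2$. A *source* on $G$ is a $G$-valued random variable $X$ together with finite side information $\sigma$. Its *deficiency* is
$$D(X)=\dim G-H(X\mid\sigma).$$
To add sources, we take independent copies and retain all their side information.

For a subspace $V$, let $X/V$ be the image of $X$ in $G/V$. Let $X_V$ be the source on $V$ obtained by revealing $X/V$ and subtracting a fixed representative of that coset. Put $D_V(X)=D(X_V)$. We use four elementary facts.

- **(F1)** $D(X)=D(X/V)+D_V(X)$. For $W\subseteq V$, we have $D(X_V/W)=D_V(X)-D_W(X)$. Both follow from the chain rule.
- **(F2)** Extra side information cannot decrease $D(X)$, $D(X/V)$ or $D_V(X)$, and adding an independent source cannot increase them. For the last claim, note that $D_V(X)=I(U;X+U\mid\sigma)$ with $U$ uniform on $V$.
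- **(F3)** $D_V(X+Y)\le D(X_V+Y_V)$, by (F2).
- **(F4)** $D_{V+W}(X)+D_{V\cap W}(X)\le D_V(X)+D_W(X)$. This is submodularity of entropy: $X/(V\cap W)$ is equivalent to the pair $(X/V,X/W)$, and each member of the pair determines $X/(V+W)$.

**Definition 3.1.** *For $\rho>0$, a source $X$ is $\rho$-spread if $D(X/V)\le\rho\cdot\operatorname{codim}V$ for every subspace $V$.*

**Theorem 3.2 (Contraction).** *There is an absolute constant $C_0\ge1$ such that $D(X+Z)\le C_0\,\rho\,D(Z)$ for every $\rho$-spread source $X$ and every source $Z$ on the same space.*

The proof is in Section 6. From now on, let $C=3C_0$.

**Corollary 3.3.** *Let $X_0,\dots,X_r$ be sources with $D(X_j)\le s_j$, where $s_j>0$. For every $h>0$ there is a subspace $V$ of codimension at most $h$ with*
$$D_V(X_0+\dots+X_r)\le s_0s_1\cdots s_r\,(C/h)^r .$$

**Proof.** For $r=0$ take $V=G$. Otherwise choose $V$ to maximize
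$$\sum_{j=1}^r\frac{D(X_j/V)}{s_j}-\frac rh\operatorname{codim}V .$$
The value at $V=G$ is zero and the sum is at most $r$, so $\operatorname{codim}V\le h$. Put $Y_j=(X_j)_V$. By maximality and (F1), every $W\subseteq V$ satisfies $\sum_{j=1}^r D(Y_j/W)/s_j\le(r/h)\dim(V/W)$.

For a nonempty $R\subseteq[r]$, let $\lambda=\sum_{j\in R}1/s_j$. Consider the source that picks $j\in R$ with probability $1/(\lambda s_j)$, reveals $j$, and outputs $Y_j$. It is $r/(h\lambda)$-spread. By Theorem 3.2, every source $Z$ on $V$ satisfies
$$\sum_{j\in R}\frac{D(Y_j+Z)}{s_j}\le\frac{C_0r}{h}D(Z).$$
Hence adding some $Y_j$ with $j\in R$ multiplies $D(Z)$ by at most $C_0rs_j/(h|R|)$.

Start with $Z=Y_0$ and $R=[r]$. Repeatedly add such a $Y_j$ to $Z$ and remove $j$ from $R$. The claim follows from $r^r/r!\le3^r$ and (F3). ∎

### 3.2 The Adversary

Fix a protocol with sketch sizes $s_1,\dots,s_m\ge1$, and let $G=\mathbb F_2^K$. Give the first $m-1$ parties independent uniform inputs $x_j$. Let $a=(a_1,\dots,a_{m-1})$ be their sketches, and let $w=x_1+\dots+x_{m-1}$.

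The variable $x_j$ with side information $a_j$ is a source of deficiency $I(x_j;a_j)\le s_j$. For the sum of these sources, $D_V$ equals $I(w;a\mid w/V)$. So for every $h>0$, Corollary 3.3 gives a subspace $V$ of codimension at most $h$ with
$$I(w;a\mid w/V)\le s_1\cdots s_{m-1}\,(C/h)^{m-2}.\tag{3.1}$$

The next lemma combines the resampling idea of [3, 16] with the conditioning argument used in correlation rounding [17].

**Lemma 3.4.** *For every $h>0$ there is a random pair $(z,z')\in G^2$ with the following properties.*

1. *The shift $e=z+z'$ takes each value with probability at most $2^{2h-K}$.*
2. *Fix any $v\in G$, and give the first $m-1$ parties uniform inputs subject to having sum $z+v$. Let $P_v$ and $Q_v$ be the distributions of the $m$ sketches when the last party receives $z$ and $z'$, respectively. Then*
$$\mathrm{KL}(P_v\,\|\,Q_v)\le C^{m-2}s_1\cdots s_m/h^{m-1}.$$

The inputs sum to $v$ under $P_v$ and to $v+e$ under $Q_v$. In both cases they are independent of the parties' coins.

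**Proof.** Take $V$ from (3.1) and let $t=\lceil h/s_m\rceil$. Choose $z$ uniformly, and let $b_1,\dots,b_t$ be sketches from independent simulations of party $m$ on $z$. Choose $j$ uniformly from $\{0,\dots,t-1\}$, and put
$$\zeta=(j,\;z/V,\;b_1,\dots,b_j).$$
Draw $z'$ afresh from the distribution of $z$ given $\zeta$.

For the first item, condition on $j$ and on the coins of the first $j$ simulations. Then $z$ is still uniform, and $\zeta$ takes at most $2^{h+(t-1)s_m}\le2^{2h}$ values. For every $u\in G$,
$$\Pr[e=u]=\sum_{\zeta}\sum_{x}\Pr[z=x,\zeta]\Pr[z'=x+u\mid\zeta]\le\sum_\zeta2^{-K}\le2^{2h-K}.$$

For the second item, we may take $b_{j+1}$ as the last sketch under $P_v$. Under $Q_v$, the first $m-1$ sketches $a$ and the last sketch are independent given $\zeta$, and have the same conditional marginals as under $P_v$. Therefore
$$\mathrm{KL}(P_v\|Q_v)\le I(a;b_{j+1}\mid\zeta)=\frac1t\,I(a;b_1,\dots,b_t\mid z/V)\le\frac1t\,I(a;z\mid z/V).$$
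The pair $(z+v,a)$ is distributed as $(w,a)$ in (3.1), and $1/t\le s_m/h$. ∎

## 4 Emptiness Testing

**The lower bound.** We apply the adversary with target $v=0$.

**Proof of Theorem 1.1(1).** Use Lemma 3.4 with $h=K/4$. Then $\Pr[e=0]\le2^{-K/2}\le\delta^2$. The protocol accepts with probability at least $1-\delta$ under $P_0$, and at most $\delta+\delta^2\le4\delta/3$ under $Q_0$.

These probabilities differ by at least $2/9$, so $\mathrm{KL}(P_0\|Q_0)=\Omega(1)$. Data processing also gives $\mathrm{KL}(P_0\|Q_0)\ge\frac23\log\frac3{4\delta}-1$. Together these yield
$$\frac{C^{m-2}s_1\cdots s_m}{(K/4)^{m-1}}=\Omega(\log(1/\delta)).\qquad∎$$

**The protocol.** We extend the row-and-column protocol [1, 3], with the block amplification of [14], to $m$ dimensions.

**Lemma 4.1.** *Suppose that each of $m\ge2$ parties receives additive updates to an array of $R$ entries, and let $B\ge1$ be an integer. Each party can store $O(R^{1-1/m}B^{1/m})$ entries and as many extra bits, so that the following holds. If a fraction $\alpha>0$ of the entries in the sum of the arrays is nonzero, then the parties find a nonzero entry except with probability $\exp(-\alpha B/2)$. Each party announces $O(B)$ entries and indices.*

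**Proof.** If $R\le B$, the parties store and announce everything. Otherwise let $b=\lfloor(R/B)^{1/m}\rfloor$ and $g=\lceil R/(Bb^m)\rceil$. Pad the arrays with zeros to length $Bb^mg\le2R$, and view them as $B$ blocks indexed by $[b]^m\times[g]$.

In each block, party $j$ privately picks a uniform $i_j\in[b]$ and stores the entries whose $j$-th index is $i_j$. This is at most $2R/b\le4R^{1-1/m}B^{1/m}$ entries. The choices take $B\lceil\log b\rceil\le Bb^{m-1}\le2R/b$ bits.

In the interaction phase the parties announce their choices, and party 1 picks a uniform last index in each block. All parties have stored the resulting positions, and they announce their entries there. The positions are independent, and each is uniform in its block. If $\alpha_k$ is the fraction of nonzero sums in block $k$, the failure probability is $\prod_k(1-\alpha_k)\le\exp(-\alpha B/2)$. ∎

**Proof of Theorem 1.1(2).** Encode the sets by a binary linear code of length $O(K)$ and constant relative distance. Apply Lemma 4.1 with $B=O(\log(1/\delta))$, and accept if no nonzero entry is found. ∎

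**Proof of Theorem 1.2.** Round $N$ up to a power of two, and identify the universe with $\mathrm{GF}(N)$. For each $i\le\log\min\{mK,N\}$, Corollary 6.6 of [14] gives an explicit bipartite graph with the universe on the left, left degree $\mathrm{polylog}(N)$, and $O(2^i)$ right vertices. For every set of size in $[2^i,2^{i+1})$, at least a quarter of the right vertices have between $1$ and $\ell=\mathrm{polylog}(N)$ neighbors in the set.

We use the encoding of [14] in characteristic two. The entry at a right vertex is the sum of $(1,x,\dots,x^{\ell-1})$ over its neighbors $x$ in the set. An update changes $\mathrm{polylog}(N)$ entries, and the parties' encodings add up to the encoding of the symmetric difference.

If the symmetric difference is empty, all sums vanish. Otherwise, since any $\ell$ of these vectors are linearly independent, for some $i$ at least a quarter of the sums are nonzero. Apply Lemma 4.1 to each $i$ with $B=\lceil8\ln(1/\delta)\rceil$. One lookup tells a party whether it stores a given entry, so updates remain fast. ∎

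## 5 Arbitrary Functions of the Symmetric Difference

**Proof of Theorem 1.3(1).** By repetition, which increases $s$ by a constant factor, assume that the error is at most $1/100$. Apply Lemma 3.4 with $h=200\,C\,s^{m/(m-1)}$. For every $v$, the divergence is at most $1/200$, so $P_v$ and $Q_v$ are within statistical distance $1/20$.

Under $Q_v$, the output thus differs from $f(v)$ with probability at most $0.06$, and from $f(v+e)$ with probability at most $0.01$. Hence
$$\Pr_e[f(v+e)\ne f(v)]\le0.07\quad\text{for every }v.\tag{5.1}$$

Let $\mu(\xi)=\mathrm E(-1)^{\xi\cdot e}$, and let $\Lambda$ be the span of the vectors $\xi$ with $\mu(\xi)>1/2$. We bound its dimension as in the entropic proof of Chang's lemma [13]. Choose a basis of $\Lambda$ among these vectors. Each corresponding bit $\xi\cdot e$ has entropy below $5/6$, so $H(e)\le K-\frac16\dim\Lambda$. Since $H(e)\ge K-2h$, we get $\dim\Lambda\le12h$.

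We claim that every $u\in\Lambda^\perp$ is a period of $f$. Otherwise the set
$$A=\{v: f(v)=1,\ f(v+u)=0\}$$
has density $\alpha>0$. Applying (5.1) to $v$ and to $v+u$ gives
$$\Pr_{v,e}[v\in A,\ v+e\in A]\ge0.86\,\alpha$$
for uniform $v$.

On the other hand, $A$ is disjoint from $A+u$, so it has density at most $1/2$ in every coset of $\Lambda^\perp$. The mean square of these densities is $\sum_{\xi\in\Lambda}\widehat{1_A}(\xi)^2$, which is therefore at most $\alpha/2$. By Parseval's identity,
$$\Pr_{v,e}[v\in A,\ v+e\in A]=\sum_\xi\widehat{1_A}(\xi)^2\mu(\xi)\le\frac\alpha2+\frac12\sum_{\xi\in\Lambda}\widehat{1_A}(\xi)^2\le\frac{3\alpha}4 .$$
This contradiction shows that $\dim(f)\le12h=O(s^{m/(m-1)})$. ∎

**Proof of Theorem 1.3(2).** Take $V$ from (3.1) with $h=20\,C\,s^{(m-1)/(m-2)}$, so that $I(w;a\mid w/V)\le1/20$. Let $\tilde w$ be a fresh uniform element of $w+V$. By Pinsker's inequality, $(w,a)$ and $(\tilde w,a)$ are at statistical distance less than $1/6$.

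Giving the last party $w+v$ makes the inputs sum to $v$. The distribution of $(\tilde w+v,a)$ depends only on the coset $v+V$. So for two targets in the same coset, the acceptance probabilities differ by less than $1/3$, and $f$ cannot take different values on them. Thus $\dim(f)\le h$. ∎

## 6 Proof of the Contraction Theorem

We first bound the deficiency of a sum of two copies of a source qualitatively. We then improve the bound to a square root, and finally to the linear bound of Theorem 3.2.

We use two published results. For random variables without side information, let $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$.

**Theorem 6.1 ([10, Theorem 1.8]).** *For every $G$-valued random variable $A$ there is a subspace $V$ with $D_V(A)+H(A/V)\le11\,d[A;A]$.*

The left side equals $2d[A;U]$ for $U$ uniform on $V$, which is the form used in [10].

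**Lemma 6.2 (Entropic Balog–Szemerédi–Gowers; [10, Lemma A.2]).** *For jointly distributed $G$-valued $A,B$, and $y$ distributed as $A+B$,*
$$\mathrm E_y\,d\big[(A\mid A+B=y);(B\mid A+B=y)\big]\le3I(A;B)+2H(A+B)-H(A)-H(B).$$

We borrow the notation of polar coding [2]. Given independent copies $X_1,X_2$ of a source $X$, let $X^-=X_1+X_2$. Let $X^+$ be $X_1$, with $X_1+X_2$ and the side information of both copies revealed. The chain rule gives
$$D(X^+)+D(X^-)=2D(X).\tag{6.1}$$
The sources $(X^+)_V$ and $(X_V)^+$ coincide. In particular, $D_V(X^+)\le2D_V(X)$.

### 6.1 A Qualitative Bound

We start with the linear case: a small fixed subspace nearly contains the intersection of two independent random subspaces.

**Lemma 6.3.** *Let $\Gamma,\Gamma'$ be independent, identically distributed subspaces with $\mathrm E\dim\Gamma\le k$, where $k>0$. For every integer $t\ge1$ there is a subspace $\Lambda$ with $\dim\Lambda\le2tk$ and*
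$$\mathrm E\big[\dim(\Gamma\cap\Gamma')-\dim(\Gamma\cap\Gamma'\cap\Lambda)\big]\le2k/t .$$

**Proof.** Denote the left side by $\epsilon(\Lambda)$. Take further independent copies $\Gamma_1,\dots,\Gamma_t$, and put $\Lambda_j=\Gamma_1+\dots+\Gamma_j$. The space $\Gamma'\cap\Lambda_{j+1}$ contains $(\Gamma'\cap\Lambda_j)+(\Gamma'\cap\Gamma_{j+1})$, so
$$\mathrm E\,\epsilon(\Lambda_j)\le\mathrm E\big[\dim(\Gamma'\cap\Lambda_{j+1})-\dim(\Gamma'\cap\Lambda_j)\big].$$
The right sides, for $0\le j<t$, sum to at most $k$. Hence some $j<t$ has $\mathrm E\,\epsilon(\Lambda_j)\le k/t$. Some outcome $\Lambda$ of $\Lambda_j$ then satisfies $\dim\Lambda/(tk)+t\epsilon(\Lambda)/k\le2$. ∎

The next proof follows the fibring and endgame steps of [10], arranged as an induction in the manner of [4].

**Lemma 6.4.** *For every $\eta>0$ there is an $L$, independent of $G$, such that every source $X$ has a subspace $V$ with $\operatorname{codim}V\le L\,D(X)$ and $D_V(X^-)\le\eta D(X)$.*

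**Proof.** The statement holds for $\eta=1$ with $V=G$. We assume it for some $\eta\le1$ with constant $L$, and prove it for $\eta-\gamma$, where $\gamma=\eta^2/300$. Iterating this step drives $\eta$ to zero.

Let $k=D(X)$, which we may assume is positive. Put $t=\lceil1/\gamma\rceil$ and $M=\max\{4L,6t\}$.

*Choosing $V$.* Start with $V=G$. While some $W\subseteq V$ has $\dim(V/W)\le Mk$ and $D_V(X^{++})-D_W(X^{++})>\gamma k$, replace $V$ by $W$. Since $D(X^{++})\le4k$, the process ends with $\operatorname{codim}V\le4Mk/\gamma$.

From now on we work inside $V$. Put $Y=X_V$ and $T=Y^{+-}$, meaning $(Y^+)^-$. By (F3), it suffices to rule out
$$D(Y^-)>(\eta-\gamma)k.\tag{6.2}$$
By (F2), every source $Z$ satisfies $D(Z^-/W)\le D(Z/W)\le D(Z^+/W)$. The stopping rule therefore gives
$$D(Z^-/W)\le D(Y^{++}/W)\le\gamma k\quad\text{for }Z\in\{Y^-,Y^+,Y^{++},T\}\text{ and }\operatorname{codim}W\le Mk.\tag{6.3}$$
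Define the slack $g(Z)=\eta D(Z)-D(Z^-)$. Each of these four sources has deficiency at most $4k$. The induction hypothesis, (F1) and (6.3) show that each has $g(Z)\ge-\gamma k$.

*A lower bound on $D(T^-)$.* For independent copies $Z_1,\dots,Z_4$ of a source $Z$, let $\Sigma$ consist of their sum and all their side information. Put
$$J(Z)=I(Z_1+Z_2;\,Z_1+Z_3\mid\Sigma).$$
The source $Z^{-+}$ is $Z_1+Z_2$ given $\Sigma$. The source $Z^{+-}$ is $Z_1+Z_2$ given $\Sigma$ and $Z_1+Z_3$. Thus $D(Z^{+-})=D(Z^{-+})+J(Z)$. Applying (6.1) to $Z$ and to $Z^-$ yields
$$2g(Z)=g(Z^-)+g(Z^+)+J(Z).$$

Assume (6.2). Then $g(Y)<\gamma k$, since $D(Y)\le k$. The identity for $Y$ gives $J(Y)\le4\gamma k$ and $g(Y^+)\le3\gamma k$. The identity for $Y^+$ then gives $g(T)\le7\gamma k$. Also $D(T)\ge D(Y^{-+})\ge D(Y^-)>(\eta-\gamma)k$. Hence
$$D(T^-)=\eta D(T)-g(T)\ge(\eta^2-8\gamma)k=292\gamma k.\tag{6.4}$$

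*An upper bound on $D(T^-)$.* Let $T_\tau$ be $T$ conditioned on the value $\tau$ of its side information. Apply Lemma 6.2 to $A=Y_1+Y_2$ and $B=Y_2+Y_3$, conditioned on $\Sigma$, and average over $\Sigma$.

By symmetry, $A$, $B$ and $A+B$ have the same entropy given $\Sigma$, and $I(A;B\mid\Sigma)=J(Y)$. Given $\Sigma$ and $A+B$, the variable $A$ is distributed as $T_\tau$, and $B$ is a translate of it. So $\mathrm E_\tau\,d[T_\tau;T_\tau]\le12\gamma k$. Theorem 6.1 gives subspaces $V_\tau$ with
$$\mathrm E_\tau\big[D_{V_\tau}(T_\tau)+H(T_\tau/V_\tau)\big]\le132\gamma k .$$
Since $\operatorname{codim}V_\tau=D(T_\tau/V_\tau)+H(T_\tau/V_\tau)$ and $D(T)\le2k$, we have $\mathrm E\operatorname{codim}V_\tau\le3k$.

Apply Lemma 6.3 to $\Gamma=V_\tau^\perp$, and let $W=\Lambda^\perp$. Then $\operatorname{codim}W\le6tk\le Mk$. For independent $\tau,\tau'$, put $F=T_\tau+T_{\tau'}$ and $V'=V_\tau+V_{\tau'}$. Taking annihilators in Lemma 6.3 gives $\mathrm E\dim((W+V')/V')\le6\gamma k$. By (F1), (F4) and (F2),
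$$D_W(F)\le D_{W+V'}(F)\le\dim((W+V')/V')+D_{V_\tau}(T_\tau)+D_{V_{\tau'}}(T_{\tau'}).$$
Averaging gives $D_W(T^-)\le270\gamma k$. With (6.3) we get $D(T^-)\le271\gamma k$, which contradicts (6.4). ∎

### 6.2 A Square-Root Bound

Fix a $\rho$-spread source $X$ with side information $\sigma$. For the rest of this section, $Y$ and $Z$ denote random variables without side information. Put $\Psi(Z)=D(X+Z)$. By (F1) and (F2), every subspace $V$ satisfies
$$\Psi(Z)\le\rho\operatorname{codim}V+D_V(Z).\tag{6.5}$$
For independent copies $Z_1,Z_2$ of $Z$, let $Z_y$ be $Z_1$ conditioned on $Z_1+Z_2=y$. Expectations over $y$ use the distribution of $Z_1+Z_2$. Thus
$$\mathrm E_yD_V(Z_y)=D_V(Z^+)\le2D_V(Z).\tag{6.6}$$
The following inequality uses the copy argument of Zhang and Yeung [18].

**Lemma 6.5.** $2\Psi(Z)\le\mathrm E_y\big[\Psi(Z_y)+\Psi(Z_y^-)\big]$.

**Proof.** Let $(Z_3,Z_4)$ be a conditionally independent copy of $(Z_1,Z_2)$ given $y=Z_1+Z_2$. Put
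$$F=X+Z_1+Z_3=X+Z_2+Z_4 .$$
The variables $Z_3,Z_4,\sigma$ are independent, so $I(F;Z_3\mid\sigma)+I(F;Z_4\mid\sigma)\le I(F;Z_3,Z_4\mid\sigma)$. Therefore
$$H(F\mid Z_3,Z_4,\sigma)+H(F\mid\sigma)\le H(F\mid Z_3,\sigma)+H(F\mid Z_4,\sigma)\le2H(X+Z\mid\sigma).$$
The first term on the left equals $\mathrm E_yH(X+Z_y\mid\sigma)$. The second is at least $H(F\mid y,\sigma)=\mathrm E_yH(X+Z_y^-\mid\sigma)$. ∎

**Lemma 6.6.** *There is an absolute constant $C_1$ such that every $\rho$-spread source $X$ on $G$ satisfies $D(X^-)\le C_1\rho^{3/2}\dim G$.*

**Proof.** Let $k=D(X)$, which we may assume is positive. Let $L\ge1$ be a constant for $\eta=1/8$ in Lemma 6.4. Define
$$\psi(a)=\sup\mathrm E\big[\Psi(Z)-\rho\operatorname{codim}V\big],$$
where the supremum is over finitely supported distributions on pairs $(Z,V)$ with $\mathrm E\,D_V(Z)\le a$. By (6.5) and (F2), $\psi(a)\le\min\{a,k\}$. We claim that
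$$2\psi(a)\le\psi(2a)+\psi(a/4)+2L\rho a.\tag{6.7}$$

Conditioning $Z$ on its coset modulo $V$ preserves $\mathrm E\,D_V(Z)$ and cannot decrease $\mathrm E\,\Psi(Z)$. After translating, we may thus assume that each $Z$ is supported on its $V$. Then so is each $Z_y$. Lemma 6.4, applied inside $V$, gives $W_y\subseteq V$ with
$$\dim(V/W_y)\le L\,D_V(Z_y),\qquad D_{W_y}(Z_y^-)\le D_V(Z_y)/8 .$$
By (6.6), the pairs $(Z_y,V)$ are feasible for $\psi(2a)$, the pairs $(Z_y^-,W_y)$ are feasible for $\psi(a/4)$, and $\mathrm E\dim(V/W_y)\le2La$. Lemma 6.5 now gives (6.7).

Let $\theta=\sup_{a>0}\psi(a)/\sqrt{\rho ka}$, which is finite because $\psi(a)\le\sqrt{ka}$. For $a\ge k/\rho$ the ratio is at most $1$. For $a<k/\rho$ we have $\rho a\le\sqrt{\rho ka}$, so (6.7) bounds the ratio by
$$\tfrac12\big(\sqrt2+\tfrac12\big)\theta+L\le0.96\,\theta+L .$$
Hence $\theta\le25L$. Finally, take $V=G$ and let $Z$ range over the conditional distributions of $X$ given $\sigma$. This gives $D(X^-)\le\psi(k)\le25L\sqrt\rho\,k$, and spreadness gives $k\le\rho\dim G$. ∎

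### 6.3 The Linear Bound

Lemma 6.5 replaces $Z$ by $Z_y$ or $Z_y^-$ without decreasing $\Psi$ on average. We now construct a cost that does not increase on average under the same step. We then consider an extremal $Z$, as in the doubling argument of Geng and Nair [9].

Fix an integer $u\ge1$ with $2^u>12C_1$, and let $q=4u$ and $p=5u$. Define
$$\kappa_i(Y)=\min_V\big[2^{-i}\operatorname{codim}V+D_V(Y)\big],\qquad\Phi(Y)=\sum_{i\ge p}\omega_i\,\kappa_i(Y),\qquad\omega_i=2^{(p-i)/2}.$$
Since $\kappa_i(Y)\le D(Y)$ and $\sum_{i\ge p}\omega_i<4$, we have $\Phi(Y)\le4D(Y)$. Call $Y$ *settled* if the minimum in $\kappa_p(Y)$ is attained by a subspace $V$ with $D_V(Y)=0$.

**Lemma 6.7.** *$\Phi(Y)+\Phi(Y^-)\le\sum_{i\ge p}\omega_i\,\kappa_{i-1}(Y)$, and the inequality is strict unless $Y$ is settled.*

**Proof.** Let $\phi_i(V)$ be the expression minimized in $\kappa_i(Y)$. By (F4) and the identity $\operatorname{codim}(V\cap W)-\operatorname{codim}W=\operatorname{codim}V-\operatorname{codim}(V+W)\ge0$,
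$$\phi_{i-1}(V+W)+\phi_i(V\cap W)\le\phi_{i-1}(V)+\phi_i(W).$$
So if $V$ minimizes $\phi_{i-1}$ and $W$ minimizes $\phi_i$, then $V\cap W$ also minimizes $\phi_i$. We can therefore choose nested minimizers $V_0\supseteq V_1\supseteq\cdots$, as in a Harder–Narasimhan filtration.

Put $r_i=\operatorname{codim}V_i$ and $n_j=r_j-r_{j-1}$. The chain stabilizes, and $D_{V_i}(Y)\le\kappa_i(Y)\le2^{-i}\dim G$. Hence $D_{V_i}(Y)=0$ for large $i$.

By (F1) and the minimality of $V_{j-1}$, the source $Y_{V_{j-1}}/V_j$ is $2^{1-j}$-spread, on a space of dimension $n_j$. Let $\beta_j=D((Y_{V_j})^-)$. Then (F1), (F3) and Lemma 6.6 give
$$\beta_{j-1}\le\beta_j+3C_12^{-3j/2}n_j .$$
Write $\Delta=\sum_{j>q}2^{-3j/2}n_j$. Since $\beta_j$ is eventually zero, $D_{V_q}(Y^-)\le\beta_q\le3C_1\Delta$. Using $V_q$ in each $\kappa_i(Y^-)$, we obtain
$$\Phi(Y^-)\le\sum_{i\ge p}\omega_i2^{-i}r_q+12C_1\Delta .$$
Using $V_{i-1}$ in $\kappa_i(Y)$ gives $\kappa_{i-1}(Y)-\kappa_i(Y)\ge2^{-i}r_{i-1}$. The right side of the lemma therefore exceeds the left side by at least
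$$\sum_{i\ge p}2^{p/2-3i/2}(r_{i-1}-r_q)-12C_1\Delta .$$

Expand $r_{i-1}-r_q=\sum_{q<j<i}n_j$. For each $j>q$, the term $i=\max\{p,j+1\}$ alone contributes at least $2^u2^{-3j/2}n_j$. Indeed, $p/2-3/2\ge u$ handles the case $i=j+1$, and $-p=u-3q/2$ handles the case $i=p$.

The excess is thus at least $(2^u-12C_1)\Delta$, which is positive unless $\Delta=0$. If $\Delta=0$, the chain is constant from $q$ on. Then $D_{V_p}(Y)=0$, and $Y$ is settled. ∎

**Proof of Theorem 3.2.** By (6.6), $\mathrm E_y\,\kappa_{i-1}(Z_y)\le2\kappa_i(Z)$. Lemma 6.7 then gives
$$\mathrm E_y\big[\Phi(Z_y)+\Phi(Z_y^-)\big]\le2\Phi(Z),\tag{6.8}$$
with strict inequality unless every $Z_y$ is settled.

The function $\Theta(Z)=\Psi(Z)-2^p\rho\,\Phi(Z)$ is continuous on the compact set of distributions on $G$. Let $Z$ maximize it. Lemma 6.5 and (6.8) give
$$\mathrm E_y\big[\Theta(Z_y)+\Theta(Z_y^-)\big]\ge2\Theta(Z).$$
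By maximality, equality holds here and in (6.8). So any $Y=Z_y$ is both a maximizer and settled.

Let $V$ witness that $Y$ is settled. Then $\Phi(Y)\ge\kappa_p(Y)=2^{-p}\operatorname{codim}V$, while $\Psi(Y)\le\rho\operatorname{codim}V$ by (6.5). The maximum of $\Theta$ is therefore at most zero.

It follows that every $Z$ satisfies $D(X+Z)\le2^p\rho\,\Phi(Z)\le2^{p+2}\rho\,D(Z)$. Averaging over side information extends this to all sources, with $C_0=2^{p+2}$. ∎

## 7 Concluding Remarks and Open Problems

**Promise problems.** The two exponents in Theorem 1.3 differ by one party. Totality is used in (5.1), where $f(v+e)$ must be defined. We do not know whether the exponent $1-1/m$ holds for all partial functions when $m\ge3$.

**Sums over the integers.** An audit may instead ask whether signed multiplicities add up to zero. Lemma 4.1 applies to this problem as well, but Section 6 relies on characteristic two. Is $1-1/m$ still the right exponent?

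**Repeated interaction.** The model has a single interaction phase. If the adversary reads the transcript and then resumes its updates, the positions compared by our protocols cannot safely be compared again. We leave open how the sketch size must grow with the number of public comparisons, even for two parties.
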